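\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example*}{Gaussian example}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Gibbs}{\mathtt{Gibbs}}

\title{Sharp Wasserstein bounds for two-block Gibbs sampling\\
of smooth strongly log-concave distributions}
\author{Claude}
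\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case Wasserstein convergence rate of the two-block deterministic scan Gibbs sampler for densities proportional to $e^{-V}$ on Euclidean space with $I\preceq\nabla^2V\preceq\kappa I$. The error is measured relative to the initial distance to the target. The de-initialization framework of \citet{H}, combined with a one-step coupling, gives the rate $(\kappa-1)^2/(4\kappa)$. We construct a target in the plane for which this rate is exact in $1$-Wasserstein distance, so that the worst-case relative error grows exponentially if $\kappa>3+2\sqrt2$. For the $q$-Wasserstein distance with any $q\in(1,\infty]$, in contrast, the optimal rate is $(\kappa-1)^2/(\kappa+1)^2$. The leading constant is dimension free, and we determine its dependence on $q$ up to factors depending only on $\kappa$.
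\end{abstract}

\section{Introduction}

A Wasserstein convergence guarantee for a Markov kernel $K$ with invariant distribution $\pi$ often takes the form
\begin{equation}\label{eq:erg}
W_q(\mu K^n,\pi)\le C\,\theta^n\,W_q(\mu,\pi)\qquad\text{for all initial distributions $\mu$ and all }n\in\N .
\end{equation}
If this holds with a rate $\theta<1$, we call $K$ \emph{$q$-Wasserstein ergodic}. For $q=1$, bounds of this type are the starting point of the perturbation theory of \citet{RS}. This article asks which rates and constants are possible in \eqref{eq:erg} for Gibbs sampling. We begin with a case in which everything can be computed.

\begin{example*}
Let $\pi$ be a centred normal distribution on $\R^2$ with equal variances and correlation $\rho\in(0,1)$. Its precision matrix has condition number $\kappa=(1+\rho)/(1-\rho)$. The Gibbs sampler alternately replaces one coordinate by $\rho$ times the other plus independent noise. If two runs share their noise, each update multiplies their discrepancy by $\rho$. Hence \eqref{eq:erg} holds with $\theta=\rho^2$, whatever the value of $q$.
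\end{example*}

The Wasserstein de-initialization framework of \citet{H} extends the structure of this argument. If the conditional distributions are Lipschitz in the conditioning variable, it reduces the Gibbs sampler to the chain of one block, for every $q\in[1,\infty)$ alike. The explicit rate obtained there for Gibbs sampling is that of the Gaussian example.

The aim of this paper is to find out how far such bounds extend beyond Gaussian targets. We consider two blocks of arbitrary dimensions and all densities proportional to $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$, where $\kappa>1$. Throughout, we set
\begin{equation}\label{eq:rl}
\rho:=\frac{\kappa-1}{\kappa+1},\qquad \lambda:=\frac{\kappa-1}{2\sqrt\kappa}=\frac{\rho}{\sqrt{1-\rho^2}} .
\end{equation}
The conditional distributions of these targets are $\lambda$-Lipschitz, so de-initialization yields \eqref{eq:erg} with $\theta=\lambda^2$. This rate is below one only for $\kappa<3+2\sqrt2$. We prove the following for this class.
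\begin{itemize}
\item For $q=1$, the rate $\lambda^2$ cannot be improved. It is attained by a smooth target on $\R^2$.
\item For every $q\in(1,\infty]$, it can be improved to the Gaussian rate $\rho^2$, and no further.
\item At the rate $\rho^2$, the best constant for the class is dimension free, stays bounded as $q\to\infty$ and diverges as $q\downarrow1$. We find its exact order in $q$ for each $\kappa$. For $\kappa>3+2\sqrt2$ it is $\sqrt{q/(q-1)}$.
\end{itemize}
For $\kappa=9$, for instance, the worst-case relative error of one and the same sampler grows like $(16/9)^n$ in $W_1$, and is $O((16/25)^n)$ in every $W_q$ with $q>1$. Since \eqref{eq:erg} itself fails here for $q=1$ and $\theta<1$, no choice of de-initializing process or metric can establish it.

Wasserstein bounds for Gibbs samplers are usually derived from couplings, under Dobrushin conditions \citep{WW} or in specific models \citep{QH}. For strongly log-concave targets, the closest results concern relative entropy. \citet{ALZ} prove entropy contraction for the random scan, and \citet{AZ} extend it to the two-block deterministic scan. Both work with a blockwise condition number, which can be smaller than $\kappa$. The passage from entropy decay to \eqref{eq:erg} with $q=2$ is known; see \citet[Theorems 2.1 and 2.6]{W} for diffusions. For other exponents and without global contraction, the bounds of \citet{LW} and \citet{W} for diffusions either deteriorate with $q$ or need further hypotheses such as ultracontractivity; see also \citet{M}. Our upper bounds come from a general theorem on hypercontractive reversible kernels, which gives one rate for all $q\in(1,\infty]$. We are not aware of an earlier result of this kind, or of the separation between $q=1$ and $q>1$ for Gibbs sampling.

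Section~\ref{S:pre} fixes notation and records what de-initialization gives directly. Section~\ref{S:main} states the main results. Section~\ref{S:gen} proves the general theorem, and Section~\ref{S:app} applies it to Gibbs sampling and constructs the matching examples. Four technical lemmas are deferred to the appendix. The Gaussian example recurs as a point of comparison.

\section{Preliminaries}\label{S:pre}

\subsection{General notation}

We write $|\cdot|$ for the Euclidean norm, $\mathsf A^r$ for the closed $r$-neighbourhood of a set $\mathsf A$, and $\Phi$ for the standard normal distribution function. The conjugate exponent of $q\in[1,\infty]$ is $q'$, so that $1/q+1/q'=1$. Relative entropy is denoted by $\KL(\cdot\,|\,\cdot)$ and total variation distance by $d_{\mathrm{tv}}$. A Markov kernel $K$ acts on measures by $\mu\mapsto\mu K$ and on functions by $f\mapsto Kf$.

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Each section specifies what the constants depend on. We use the elementary Gaussian estimates
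\begin{equation}\label{eq:mills}
\frac{\Phi'(z)}{\Phi(z)}\ge\frac{1+|z|}{3},\qquad \ln\frac1{\Phi(z)}\le2(1+|z|)^2,\qquad z\le0 .
\end{equation}

\subsection{Wasserstein distances and functional inequalities}

For $q\in[1,\infty]$, let $W_q(\mu,\nu)$ be the infimum of the $L^q$-norm of $|Z-Z'|$ over all couplings $(Z,Z')$ of $\mu$ and $\nu$. It increases to $W_\infty(\mu,\nu)$ as $q\to\infty$. For $q<\infty$, optimal couplings exist, $W_q^q$ is jointly convex, and Kantorovich duality holds \citep[Theorems 4.1, 4.8 and 5.10]{V}.

Let $\xi$ be a probability measure on $\R^d$ and write $\|\cdot\|_p$ for the norm of $L^p(\xi)$. If $\xi$ has density $e^{-U}$ with $U-|\cdot|^2/2$ convex, then it satisfies the Gaussian isoperimetric inequality and the logarithmic Sobolev inequality \citep{BL,BGL}:
\begin{gather}
\xi(\mathsf A)\ge\Phi(z)\ \Longrightarrow\ \xi(\mathsf A^r)\ge\Phi(z+r),\qquad z\in\R,\ r\ge0,\label{eq:iso}\\
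\int f^2\ln f^2\d\xi\le2\|\nabla f\|_2^2\qquad\text{for Lipschitz $f$ with }\|f\|_2=1.\label{eq:lsi}
\end{gather}
By \citet{OV} and \citet{AS}, respectively, \eqref{eq:lsi} implies
\begin{gather}
W_2(\nu,\xi)^2\le2\,\KL(\nu\,|\,\xi)\qquad\text{for all probability measures }\nu,\label{eq:tal}\\
\Big\|f-\int f\d\xi\Big\|_p\le\sqrt p\,\|\nabla f\|_p\qquad\text{for bounded Lipschitz $f$ and }p\in[2,\infty).\label{eq:as}
\end{gather}

\subsection{Gibbs sampling and de-initialization}

Let $\mathcal V_\kappa(d_1,d_2)$ be the set of $C^2$-functions $V:\R^{d_1}\times\R^{d_2}\to\R$ with $I\preceq\nabla^2V\preceq\kappa I$. Given such a $V$, let $\pi\propto e^{-V}$, with marginals $\pi_1,\pi_2$ and conditional distributions $\pi_{1|2}(y,\cdot)$ and $\pi_{2|1}(x,\cdot)$. From $(x,y)$, the kernel $\Gibbs$ draws $\tilde x\sim\pi_{1|2}(y,\cdot)$, then $\tilde y\sim\pi_{2|1}(\tilde x,\cdot)$, and moves to $(\tilde x,\tilde y)$. The second block evolves by the $\pi_2$-reversible kernel $\Gibbs_2:=\pi_{1|2}\pi_{2|1}$. We study the worst-case relative error
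\[
\Gamma_q(V,n):=\sup\left\{\frac{W_q(\mu\,\Gibbs^n,\pi)}{W_q(\mu,\pi)}\ :\ 0<W_q(\mu,\pi)<\infty\right\}.
\]

\begin{lemma}\label{L:lip}
For $V\in\mathcal V_\kappa(d_1,d_2)$ we have $W_\infty\big(\pi_{1|2}(y,\cdot),\pi_{1|2}(y',\cdot)\big)\le\lambda|y-y'|$ for all $y,y'$, and likewise for $\pi_{2|1}$.
\end{lemma}

\begin{proof}
Run the Langevin diffusions for $V(\cdot,y)$ and $V(\cdot,y')$ from the same point with the same Brownian motion, and let $\Delta_t$ be their difference. The map $z\mapsto\frac2{\kappa+1}\nabla V(z)-z$ is $\rho$-Lipschitz. Therefore
\[
\frac{\mathrm d}{\mathrm dt}|\Delta_t|^2\le-(\kappa+1)\,|\Delta_t|\Big(|\Delta_t|-\rho\sqrt{|\Delta_t|^2+|y-y'|^2}\Big).
\]
The right-hand side is negative if $|\Delta_t|>\lambda|y-y'|$, so $|\Delta_t|\le\lambda|y-y'|$ for all $t$. Any weak limit point of the joint laws as $t\to\infty$ is a suitable coupling.
\end{proof}

Under this Lipschitz bound, \citet[Theorem 5, Lemma 7 and Remark 11]{H} gives
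\begin{equation}\label{eq:deinit}
W_q(\mu\,\Gibbs^n,\pi)\le\lambda(1+\lambda)\,W_q(\mu_2\Gibbs_2^{n-1},\pi_2),\qquad n\in\N,
\end{equation}
where $\mu_2$ is the second marginal of $\mu$. The case $q=\infty$ follows by taking limits. Since $W_q(\mu_2,\pi_2)\le W_q(\mu,\pi)$ and $\Gibbs_2$ is $\lambda^2$-Lipschitz for $W_q$, we obtain
\begin{equation}\label{eq:naive}
\Gamma_q(V,n)\le(1+\lambda^{-1})\,\lambda^{2n},\qquad q\in[1,\infty],\ n\in\N .
\end{equation}

\section{Optimal rates and constants}\label{S:main}

Our first result says that \eqref{eq:naive} is sharp for $q=1$.

\begin{theorem}\label{T:one}
For every $\kappa>1$ there is an infinitely differentiable $V\in\mathcal V_\kappa(1,1)$ such that
\[
\Gamma_1(V,n)\ge\tfrac13\lambda^{2n},\qquad n\in\N .
\]
Consequently, $\Gibbs$ is $1$-Wasserstein ergodic for all $d_1,d_2$ and all $V\in\mathcal V_\kappa(d_1,d_2)$ if and only if $\kappa<3+2\sqrt2$.
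\end{theorem}

For $q\in(1,\infty]$, so that $q'\in[1,\infty)$, define
\begin{equation}\label{eq:B}
B_q:=\begin{dcases}
\sqrt{q'},&\kappa>3+2\sqrt2,\\
\sqrt{q'/\ln(eq')},&\kappa=3+2\sqrt2,\\
(q')^{\gamma/2}\quad\text{with }\gamma=\frac{\ln(1-\rho^2)}{\ln\rho^2}\in(0,1),&\kappa<3+2\sqrt2 .
\end{dcases}
\end{equation}

\begin{theorem}\label{T:main}
For every $\kappa>1$ there are $c,C\in(0,\infty)$, depending only on $\kappa$, such that the following holds for all $q\in(1,\infty]$.
\begin{enumerate}[label=\alph*)]
\item For all $d_1,d_2,n\in\N$ and $V\in\mathcal V_\kappa(d_1,d_2)$ we have $\Gamma_q(V,n)\le C\,B_q\,\rho^{2n}$.
\item There is a quadratic $V\in\mathcal V_\kappa(1,1)$ with $\Gamma_q(V,n)\ge\rho^{2n}$ for all $n\in\N$.
\item There are $V\in\mathcal V_\kappa(1,1)$ and $n\in\N$, depending on $\kappa$ and $q$, with $\Gamma_q(V,n)\ge c\,B_q\,\rho^{2n}$.
\end{enumerate}
\end{theorem}

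Part b) is the Gaussian example and shows that the rate in a) is optimal. Part c) shows that the constant has the optimal order in $q$.

\begin{remark}
The initial distributions behind Theorem~\ref{T:one} depend on $n$. For a fixed $\mu$ with a moment of order $q>1$, Theorem~\ref{T:main} shows that $W_1(\mu\,\Gibbs^n,\pi)$ does decay geometrically.

It is essential in Theorem~\ref{T:main} that one of the two measures is $\pi$. For the target of Theorem~\ref{T:one} and each $n$, the proof provides points $z\ne z'$ with $W_q(\delta_z\Gibbs^n,\delta_{z'}\Gibbs^n)\ge\frac13\lambda^{2n}|z-z'|$ for all $q$. Thus no contraction estimate for pairs of initial distributions can give the rate $\rho^2$.
\end{remark}

\section{Wasserstein ergodicity through hypercontractivity}\label{S:gen}

We prove the upper bound in a setting that does not refer to Gibbs sampling.

\begin{assumption}\label{A}
The probability measure $\xi$ on $\R^d$ has a Lebesgue density and satisfies \eqref{eq:iso} and \eqref{eq:lsi}. The Markov kernel $K$ is $\xi$-reversible and has a strictly positive transition density $k$ with respect to $\xi$. There are $\theta\in(0,1)$, $L>0$ and $\Lambda>\theta$ such that
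\begin{enumerate}[label=(\roman*)]
\item $\|Kf\|_{1+s/\theta^2}\le\|f\|_{1+s}$ for all $s>0$ and $f\in L^{1+s}(\xi)$,
\item $\int k(x',\cdot)^rk(x,\cdot)^{1-r}\d\xi\le\exp\big(\tfrac12r(r-1)L^2|x-x'|^2\big)$ for all $r\ge1$ and $x,x'\in\R^d$,
\item $W_\infty\big(K(x,\cdot),K(x',\cdot)\big)\le\Lambda|x-x'|$ for all $x,x'\in\R^d$.
\end{enumerate}
\end{assumption}

Note that $\Lambda$ may exceed one. In this section, constants depend only on $\theta$, $L$ and $\Lambda$. We let $B_q$ denote $\sqrt{q'}$ if $\Lambda>1$, $\sqrt{q'/\ln(eq')}$ if $\Lambda=1$, and $(q')^{\gamma/2}$ with $\gamma=1-\ln\Lambda/\ln\theta$ if $\Lambda<1$. For $\theta=\rho^2$ and $\Lambda=\lambda^2$ this agrees with \eqref{eq:B}. In all cases $1\le B_q\le\sqrt{q'}$.

\begin{theorem}\label{T:gen}
Under Assumption~\ref{A}, for all $q\in(1,\infty]$, $n\in\N$ and probability measures $\mu$,
\[
W_q(\mu K^n,\xi)\le C\,B_q\,\theta^n\,W_q(\mu,\xi).
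\]
\end{theorem}

We may assume $0<W_q(\mu,\xi)<\infty$. By (iii) we have
\begin{equation}\label{eq:triv}
W_q(\mu K^n,\nu K^n)\le\Lambda^nW_q(\mu,\nu),
\end{equation}
which covers any fixed number of initial steps. We first collect some entropy estimates. Parts b) and c) below are the shifted composition argument of \citet{AC}, whose short proof we include.

\begin{lemma}\label{L:ent}
Under Assumption~\ref{A}, the following holds for probability measures $\alpha,\beta,\zeta$ and $n\in\N$.
\begin{enumerate}[label=\alph*)]
\item $\KL(\alpha K^n\,|\,\xi)\le\theta^{2n}\KL(\alpha\,|\,\xi)$, and hence $W_2(\alpha K^n,\xi)^2\le2\theta^{2n}\KL(\alpha\,|\,\xi)$.
\item $\KL(\beta K\,|\,\zeta K)\le\KL(\alpha\,|\,\zeta)+\frac{L^2}2W_2(\alpha,\beta)^2$, and $d_{\mathrm{tv}}(\alpha K,\beta K)\le\frac L2W_1(\alpha,\beta)$.
\item With $\sigma_n^2:=\sum_{i=0}^{n-1}\Lambda^{-2i}$ we have $\KL(\delta_{x'}K^n\,|\,\delta_xK^n)\le L^2|x-x'|^2/(2\sigma_n^2)$.
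\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Ad a):} If $\alpha=h\xi$, then $\alpha K=(Kh)\xi$ by reversibility. For bounded $h$, differentiate (i) at $s=0$ and iterate. The general case follows by truncation and lower semicontinuity. The second claim uses \eqref{eq:tal}.

\textit{Ad b):} Letting $r\downarrow1$ in (ii) gives $\KL(\delta_{x'}K\,|\,\delta_xK)\le L^2|x-x'|^2/2$. Pinsker's inequality and convexity yield the second claim. For the first, let $(A,B)$ be an optimal coupling of $\alpha$ and $\beta$, and draw $X\sim K(B,\cdot)$. By the chain rule and convexity, the relative entropy of the law of $(A,X)$ with respect to $\zeta\otimes K$ is at most $\KL(\alpha\,|\,\zeta)+\frac{L^2}2\E|A-B|^2$. Now pass to the second marginals.

\textit{Ad c):} Put $w_i=\Lambda^{-2i}/\sigma_n^2$ and $s_i=w_i+\dots+w_{n-1}$, with $s_n=0$. Start from $\alpha_0=\delta_x$. Let $\beta_i$ lie at the fraction $w_i/s_i$ of a $W_2$-geodesic from $\alpha_i$ to $\delta_{x'}K^i$, and set $\alpha_{i+1}=\beta_iK$. Induction with \eqref{eq:triv} gives
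\[
W_2(\alpha_i,\delta_{x'}K^i)\le\Lambda^is_i|x-x'|,\qquad W_2(\alpha_i,\beta_i)\le\Lambda^iw_i|x-x'| .
\]
In particular $\alpha_n=\delta_{x'}K^n$. Apply b) with $\zeta=\delta_xK^i$ for $i=0,\dots,n-1$ and use $\sum_i\Lambda^{2i}w_i^2=\sigma_n^{-2}$.
\end{proof}

\subsection{Exponents up to two}

We split an optimal coupling into long and short displacements. The long ones are controlled by entropy. The short ones produce a small perturbation of the density, to which hypercontractivity applies. Only they make the constant diverge.

\begin{proof}[Proof of Theorem~\ref{T:gen} for $1<q\le2$]
Let $Z\sim\xi$ and $Z'\sim\mu$ be optimally coupled. Put
\[
D=L|Z-Z'|,\qquad \delta=(\E D^q)^{1/q},\qquad R_0^2=1-\ln(1\wedge\delta).
\]
Let $\tilde\mu$ be the law of the variable that equals $Z'$ on $\{D\le R_0\}$ and $Z$ elsewhere.

\textit{Step 1: long displacements.} For $i\ge1$ let $R_i=2^iR_0$, and let $m_i$ be the probability of $\{R_{i-1}<D\le R_i\}$. Discard the indices with $m_i=0$. Let $\alpha_i$ and $\beta_i$ be the laws of $Z$ and $Z'$ given this event. Then $\KL(\alpha_i\,|\,\xi)\le\ln(1/m_i)$, and Lemma~\ref{L:ent}.b) gives $\KL(\beta_iK\,|\,\xi)\le\ln(1/m_i)+R_i^2/2$. By convexity and Lemma~\ref{L:ent}.a),
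\[
W_q(\mu K^n,\tilde\mu K^n)^q\le\sum_im_iW_2(\beta_iK^n,\alpha_iK^n)^q\le C\theta^{nq}\sum_im_i\Big(R_i^2+\ln\frac1{m_i}\Big)^{q/2}.
\]
With $w_i=e^{-2R_i^2}$ we have $\ln(1/m_i)\le2R_i^2+\ln_+(w_i/m_i)$. Since $(\ln_+x)^{q/2}\le x$, the last sum is at most $\sum_i(3m_iR_i^q+w_i)$. Moreover $\sum_im_iR_i^q\le2^q\delta^q$ and $\sum_iw_i\le e^{-2R_0^2}\le\delta^q$. Hence
\begin{equation}\label{eq:long}
W_q(\mu K^n,\tilde\mu K^n)\le C\theta^n\delta .
\end{equation}

\textit{Step 2: short displacements.} Let $f$ be bounded and measurable. For probability densities $h,\tilde h$ we have $\|\sqrt h-\sqrt{\tilde h}\|_2^2\le\KL(h\xi\,|\,\tilde h\xi)$. The Cauchy--Schwarz inequality and Lemma~\ref{L:ent}.c) therefore give
\[
|K^nf(Z')-K^nf(Z)|\le\frac{D}{\sqrt2\,\sigma_n}\Big(\sqrt{K^nf^2(Z)}+\sqrt{K^nf^2(Z')}\Big).
\]
Put $g=K^{n-1}f^2$ and $G=(Kg^{q'})^{1/(2q')}$. H\"older's inequality and (ii) with $r=q$ give $Kg(Z')\le G(Z)^2e^{(q-1)D^2/2}$. As $q-1\le2/q'$, both square roots above are at most $G(Z)e^{D^2/(2q')}$. By (i),
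\[
\|G\|_{2q'}=\|g\|_{q'}^{1/2}\le\|f\|_{2+2s_n},\qquad s_n:=(q'-1)\theta^{2n-2}.
\]
Since $\mathbb P(D>1)\le1\wedge\delta$, the choice of $R_0$ ensures $\E\big[e^{D^2}\one_{\{D\le R_0\}}\big]\le e+e^{R_0^2}(1\wedge\delta)=2e$. H\"older's inequality with the exponents $q,2q',2q'$ now yields
\[
\Big|\int f\d(\tilde\mu K^n-\xi)\Big|\le\frac{\sqrt2}{\sigma_n}\,\E\big[D\,G(Z)\,e^{D^2/(2q')}\one_{\{D\le R_0\}}\big]\le\frac{3\delta}{\sigma_n}\,\|f\|_{2+2s_n}.
\]
Let $j$ be the least integer with $\theta^{2j}\le1/3$, and set $p_n=1+(1\vee s_n)\in[2,q']$. Then (i) gives $\|K^jf\|_{2+2s_n}\le\|f\|_{p_n}$. Replace $f$ by $K^jf$ above. By duality, the density $h_{n+j}$ of $\tilde\mu K^{n+j}$ with respect to $\xi$ satisfies
\begin{equation}\label{eq:short}
\|h_{n+j}-1\|_{p_n'}\le3\delta/\sigma_n .
\end{equation}

\textit{Step 3: conclusion.} Let $n_*$ be the least $n\in\N$ with $s_n\le1$, so that $\theta^{-n_*}\asymp\sqrt{q'}$. For $n\le n_*$ we have $p_n\le Cq'\theta^{2n}$ and $q\le p_n'\le2$. Thus \eqref{eq:short} and Lemma~\ref{L:lin} give
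\[
W_q(\tilde\mu K^{n+j},\xi)\le C\sqrt{q'}\,\theta^n\delta/\sigma_n .
\]
Since $p_{n_*}=2$, \eqref{eq:short} also implies $\KL(\tilde\mu K^{n_*+j}\,|\,\xi)\le9\delta^2/\sigma_{n_*}^2$. For $n>n_*$, Lemma~\ref{L:ent}.a) then gives the previous display with $\sigma_{n_*}$ in place of $\sigma_n$. We combine this with \eqref{eq:long}, use $\sigma_{n+j}\le C\sigma_n$, and cover the first $j$ steps by \eqref{eq:triv}. The result is
\begin{equation}\label{eq:comb}
W_q(\mu K^n,\xi)\le C\Big(1+\frac{\sqrt{q'}}{\sigma_{n\wedge n_*}}\Big)\theta^n\,W_q(\mu,\xi),\qquad n\in\N .
\end{equation}
According to whether $\Lambda>1$, $\Lambda=1$ or $\Lambda<1$, the quantity $\sigma_n$ has order $1$, $\sqrt n$ or $\Lambda^{-n}$. In each case $\sqrt{q'}/\sigma_{n_*}\asymp B_q$. So \eqref{eq:comb} proves the claim if $n\ge n_*$, if $\Lambda>1$, or if $\Lambda=1$ and $n\ge n_*/2$. In the remaining cases we use \eqref{eq:triv}. If $\Lambda=1$ and $n<n_*/2$, then $(\Lambda/\theta)^n\le C(q')^{1/4}\le CB_q$. If $\Lambda<1$ and $n<n_*$, then $(\Lambda/\theta)^n\le(\Lambda/\theta)^{n_*}\asymp B_q$.
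\end{proof}

\subsection{Exponents beyond two}

We first treat bounded displacements, in a form that can be interpolated with the previous case.

\begin{lemma}\label{L:inf}
Impose Assumption~\ref{A}, and let $t>0$, $W_\infty(\mu,\xi)\le t$ and $n\ge2$. Then every Borel set with $\xi(\mathsf A)\ge\Phi(z)$ satisfies $\mu K^n(\mathsf A)\ge\Phi(z-Ct\theta^n)$.
\end{lemma}

\begin{proof}
Put $\eta=t\theta^n$ and let $h_n=K^{n-1}h_1$ be the density of $\mu K^n$. Exchanging $x$ and $x'$ shows that (ii) also holds for $r\le0$. By joint convexity of $(a,b)\mapsto a^rb^{1-r}$,
\begin{equation}\label{eq:mom}
\int h_1^r\d\xi\le\exp\big(\tfrac12r(r-1)L^2t^2\big),\qquad r\notin(0,1).
\end{equation}
We claim that every set with $\xi(\mathsf B)=e^{-R^2}$, $R>0$, satisfies
\begin{equation}\label{eq:ratio}
-C(R\eta+\eta^2)\le\ln\frac{\mu K^n(\mathsf B)}{\xi(\mathsf B)}\le CR\eta .
\end{equation}

By (i) and \eqref{eq:mom}, $\ln\|h_n\|_r\le C(r-1)\eta^2$ for $r>1$. H\"older's inequality bounds the logarithm in \eqref{eq:ratio} by $R^2/r+C(r-1)\eta^2$. The choice $r=1+R/\eta$ gives the upper bound.

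For the lower bound, let $\zeta_i=\xi(\cdot\,|\,\mathsf B)K^i$, so that $\KL(\zeta_i\,|\,\xi)\le R^2\theta^{2i}$. For $1\le i\le n-1$, Jensen's inequality gives
\[
\ln\frac{\mu K^n(\mathsf B)}{\xi(\mathsf B)}=\ln\int h_{n-i}\d\zeta_i\ge\int\ln h_{n-i}\d\zeta_i=:-J_i .
\]
Suppose that $s:=R\theta^n/t\ge1$. The variational formula for relative entropy and \eqref{eq:mom} yield
\[
J_{n-1}\le\frac1s\Big(\KL(\zeta_{n-1}\,|\,\xi)+\ln\int h_1^{-s}\d\xi\Big)\le\frac{R^2\theta^{2n-2}}s+\frac{(s+1)L^2t^2}2\le CR\eta .
\]
Suppose instead that $R\theta^n<t$. By Lemma~\ref{L:ent}.b), \eqref{eq:tal} and the case $q=2$ of Theorem~\ref{T:gen},
\[
J_i\le\KL(\zeta_i\,|\,\mu K^{n-i})\le\tfrac{L^2}2W_2(\zeta_{i-1},\mu K^{n-i-1})^2\le C\big(R^2\theta^{2i}+t^2\theta^{2(n-i)}\big).
\]
Take the least $i\ge1$ with $R\theta^{i+1}\le t\theta^{n-i-1}$. Then $i\le n-1$ and $R^2\theta^{2i}\le CR\eta$. If $i=1$, then $t^2\theta^{2(n-i)}\le C\eta^2$. Otherwise minimality gives $t^2\theta^{2(n-i)}\le R\eta$. This proves \eqref{eq:ratio}.

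As $\xi$ has no atoms, we may assume $\xi(\mathsf A)=\Phi(z)$. Let $a=M\eta$ with a large constant $M$. If $z\le0$, then \eqref{eq:mills} gives $\ln\Phi(z)-\ln\Phi(z-a)\ge a(1+|z|)/3+a^2/6$. Apply the lower bound in \eqref{eq:ratio} to $\mathsf B=\mathsf A$, for which $R\le\sqrt2(1+|z|)$. It follows that $\mu K^n(\mathsf A)\ge\Phi(z-a)$. If $z\ge a$, then $\ln\Phi(a-z)-\ln\Phi(-z)\ge a(1+z)/6$, and the upper bound for the complement of $\mathsf A$ gives the same conclusion. If $0<z<a$, the case $z=0$ yields $\mu K^n(\mathsf A)\ge\Phi(-a)\ge\Phi(z-2a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:gen} for $2<q\le\infty$]
Since the constant will not depend on $q$, it suffices to treat $q<\infty$ and $n\ge2$. Let $Z\sim\xi$ and $Z'\sim\mu$ be optimally coupled, and now put $D=|Z-Z'|$. With $c_0=e^{-3/2}/3$, define
\[
t(u):=\min\big\{t>0:\ t^{-3/2}\,\E[D^{3/2}\one_{\{D>t\}}]\le c_0u\big\},\qquad u\in(0,\tfrac12].
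\]
The minimum exists by monotonicity and right-continuity. The set $\{u:t(u)>\tau\}$ has length at most $c_0^{-1}\tau^{-3/2}\E[D^{3/2}\one_{\{D>\tau\}}]$. Integrating against $q\tau^{q-1}\d\tau$ gives
\begin{equation}\label{eq:marc}
\int_0^{1/2}t(u)^q\d u\le\frac{q}{c_0(q-3/2)}\,\E D^q\le\frac4{c_0}W_q(\mu,\xi)^q .
\end{equation}

Fix $z\in\R$, and put $u=\Phi(-|z|)$, $R=1+|z|$ and $t=t(u)$. On $[z,z+1/R]$ we have $\Phi'\ge e^{-3/2}\Phi'(z)\ge c_0uR$ by \eqref{eq:mills}. Hence
\begin{equation}\label{eq:incr}
\Phi(z+a)-\Phi(z)\ge c_0u\,(1\wedge aR),\qquad a\ge0 .
\end{equation}
Let $\mu^-$ be the law of the variable that equals $Z'$ on $\{D\le t\}$ and $Z$ elsewhere. Define $\mu^+$ in the same way with $\{D>t\}$. Then $\mu-\mu^-=\mu^+-\xi$, $W_\infty(\mu^-,\xi)\le t$ and $d_{\mathrm{tv}}(\mu^+,\xi)\le\mathbb P(D>t)\le c_0u$.

Define $p\in(1,3/2)$ by $p'=3+\ln(1/u)$, so that $p'\le5R^2$. H\"older's inequality gives $W_p(\mu^+,\xi)\le t\,u^{1/p}\le e\,tu$. By Lemma~\ref{L:ent}.b) and the part of the theorem already proved,
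\[
d_{\mathrm{tv}}(\mu^+K^n,\xi)\le\tfrac L2W_p(\mu^+K^{n-1},\xi)\le CR\,\theta^ntu .
\]
The two total variation bounds and \eqref{eq:incr} show that, for $a=C\theta^nt$ with $C$ large enough,
\[
d_{\mathrm{tv}}(\mu K^n,\mu^-K^n)=d_{\mathrm{tv}}(\mu^+K^n,\xi)\le\Phi(z+a)-\Phi(z).
\]

Now let $\xi(\mathsf A)\ge\Phi(z)$ and $r=a+C\theta^nt$, with $C$ from Lemma~\ref{L:inf}. That lemma and \eqref{eq:iso} give $\mu^-K^n(\mathsf A^r)\ge\Phi(z+a)$, and therefore $\mu K^n(\mathsf A^r)\ge\Phi(z)$. So Lemma~\ref{L:prof} applies with $r(v)=C\theta^n\,t(v\wedge(1-v))$, and \eqref{eq:marc} completes the proof.
\end{proof}

\section{Application to Gibbs sampling}\label{S:app}

From now on, constants depend only on $\kappa$.

\subsection{Upper bounds}

We verify Assumption~\ref{A} for $\Gibbs_2$. The main point is hypercontractivity with the optimal parameter. The proof uses a blockwise interpolation of a triangular transport map, an idea due to \citet{ALZ}. The sharp constant comes from the four-point inequality in Lemma~\ref{L:four}.

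\begin{proposition}\label{P:nelson}
Let $V\in\mathcal V_\kappa(d_1,d_2)$, and let $a,b\in(0,1)$ satisfy $(1-a)(1-b)=\rho^2ab$. Then for all measurable $f,g\ge0$,
\[
\int f(x)^ag(y)^b\,\pi(\mathrm d(x,y))\le\Big(\int f\d\pi_1\Big)^a\Big(\int g\d\pi_2\Big)^b .
\]
\end{proposition}

\begin{proof}
By approximation, let $f$ and $g$ be smooth, positive and constant outside compact sets. Denote the left-hand side by $A$. Let $T=(T^{(1)},T^{(2)})$ be the Knothe--Rosenblatt map from $\pi$ to $f^ag^b\pi/A$, split into the two blocks. Both densities and their marginals are positive and $C^1$. So $T$ is $C^1$, has a triangular Jacobian with positive diagonal, and satisfies
\begin{equation}\label{eq:cov}
f(T^{(1)})^ag(T^{(2)})^be^{-V\circ T}J_1J_2=Ae^{-V}.
\end{equation}
Here $J_1$ and $J_2$ are the products of the diagonal entries in the two blocks.

Put $s=(1-a)/b$ and $t=(1-b)/a$. Both lie in $(0,1)$, because $a+b-1=(1-\rho^2)ab>0$. Consider the maps
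\[
F(x,y)=\big(T^{(1)},\,(1-t)y+tT^{(2)}\big),\qquad G(x,y)=\big((1-s)x+sT^{(1)},\,T^{(2)}\big).
\]
They are triangular with positive diagonal, hence injective. Consequently the functions
\[
\varphi=f(T^{(1)})\,e^{V-V\circ F}\det\nabla F,\qquad \psi=g(T^{(2)})\,e^{V-V\circ G}\det\nabla G
\]
satisfy $\int\varphi\d\pi\le\int f\d\pi_1$ and $\int\psi\d\pi\le\int g\d\pi_2$.

The inequality of arithmetic and geometric means gives $\det\nabla F\ge J_1J_2^t$ and $\det\nabla G\ge J_1^sJ_2$. Thus $(\det\nabla F)^a(\det\nabla G)^b\ge J_1J_2$. Lemma~\ref{L:four} gives $aV\circ F+bV\circ G\le V\circ T+(a+b-1)V$. Together with \eqref{eq:cov}, these imply $\varphi^a\psi^b\ge A$ everywhere. Raise this to the power $1/(a+b)$, integrate against $\pi$ and apply H\"older's inequality.
\end{proof}

\begin{example*}
Here Proposition~\ref{P:nelson} is the hypercontractivity theorem of \citet{N}. It is sharp, so $\rho$ cannot be replaced by a smaller number.
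\end{example*}

\begin{proof}[Proof of Theorem~\ref{T:main}.a)]
Take $K=\Gibbs_2$ and $\xi=\pi_2$. By Pr\'ekopa's theorem, $V_2(y)=-\ln\int e^{-V(x,y)}\d x$ is $1$-strongly convex. Hence $\xi$ satisfies \eqref{eq:iso} and \eqref{eq:lsi}.

For $s>0$, apply Proposition~\ref{P:nelson} with $a=1/(1+s)$ and $b=s/(s+\rho^2)$. By duality, $\pi_{1|2}$ maps $L^{1+s}(\pi_1)$ to $L^{1+s/\rho^2}(\pi_2)$ with norm one. The same holds with the blocks exchanged. This gives (i) with $\theta=\rho^2$.

For (ii), let $r\ge1$, $y''=y+r(y'-y)$ and $Q=\frac12r(r-1)|y-y'|^2$. The upper bound on $\nabla^2V$ and the strong convexity of $V_2$ give
\begin{align*}
rV(x,y')-(r-1)V(x,y)&\ge V(x,y'')-\kappa Q,\\
rV_2(y')-(r-1)V_2(y)&\le V_2(y'')-Q .
\end{align*}
So the conditional densities $p_y=e^{V_2(y)-V(\cdot,y)}$ satisfy $p_{y'}^rp_y^{1-r}\le e^{(\kappa-1)Q}p_{y''}$, and $\int p_{y'}^rp_y^{1-r}\d x\le e^{(\kappa-1)Q}$. Applying $\pi_{2|1}$ to both measures does not increase this integral. Thus (ii) holds with $L^2=\kappa-1$.

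Lemma~\ref{L:lip} gives (iii) with $\Lambda=\lambda^2$. The claim follows from Theorem~\ref{T:gen} and \eqref{eq:deinit}.
\end{proof}

\subsection{Lower bounds}

Far in the tails, the Gibbs sampler follows alternating minimization of $V$ up to noise of order one. We build a potential with an orbit that approaches the centre, while the distance to neighbouring orbits is multiplied by $\lambda$ in each update.

Let $d_1=d_2=1$. For $k\in\mathbb Z$, let $e_k=(1,0)$ if $k$ is odd and $e_k=(0,1)$ if $k$ is even. The $k$th update then resamples the coordinate in direction $e_k$. Given numbers $t_k$, put $z_k=t_ke_k+t_{k-1}e_{k-1}$. We say that $V$ is \emph{extremal at step $k$ with radius $r_k$} if
\begin{equation}\label{eq:ext}
\langle\nabla V(z_k+w),e_k\rangle=(1+\rho)\,\langle w,\,e_k-\lambda e_{k-1}\rangle\qquad\text{whenever }|w|\le r_k .
\end{equation}
Lemma~\ref{L:glue} provides such potentials. The next lemma shows that the behaviour of the orbits survives the noise if the radii are large enough.

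\begin{lemma}\label{L:grow}
There is $c_1>0$ with the following property. Let $N=2n$ and $\varsigma^2=\sum_{i=0}^N\lambda^{-2i}$. Suppose that $V\in\mathcal V_\kappa(1,1)$ is extremal at the steps $1,\dots,N$ with radii $r_k>0$ satisfying
\begin{equation}\label{eq:radii}
\varsigma\sum_{k=1}^N\frac{\lambda^k}{r_k}\le c_1 .
\end{equation}
Then, with $\mathsf J=\R\times[t_0-1,t_0+1]$, we have $\Gamma_q(V,n)\ge\frac13\lambda^{2n}\pi(\mathsf J)^{1/q'}$ for all $q\in[1,\infty]$.
\end{lemma}

\begin{proof}
Start the sampler with second coordinate $t_0+u$, where $|u|\le4\varsigma$. Write the value drawn in the $k$th update as $t_k+\Delta_k$, with $\Delta_0=u$. Put $u_k=\lambda^{-k}\E\Delta_k$. We show by induction that
\begin{equation}\label{eq:track}
|u_k-u|\le\varsigma,\qquad 0\le k\le N .
\end{equation}

A real random variable with a $1$-strongly convex potential has mean squared distance at most one from its mode, by integration by parts. Hence $\Delta_k$ has conditional variance at most one given $\Delta_{k-1}$. Its conditional mean is a $\lambda$-Lipschitz function of $\Delta_{k-1}$ by Lemma~\ref{L:lip}. At $\Delta_{k-1}=0$ this mean has modulus at most one, since the conditional mode is then zero by \eqref{eq:ext}. It follows that
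\[
\Var\Delta_k\le1+\lambda^2\Var\Delta_{k-1},\qquad \E\Delta_k^2\le3+2\lambda^2\,\E\Delta_{k-1}^2 .
\]
The first recursion gives $\Var\Delta_k\le\lambda^{2k}\varsigma^2$. Note also that $\lambda^k\varsigma\ge1$.

Assume \eqref{eq:track} up to $k-1$. Then $|u_{k-1}|\le5\varsigma$, and the bounds above give $\E|w_k|^2\le C\lambda^{2k}\varsigma^2$ for $w_k=\Delta_ke_k+\Delta_{k-1}e_{k-1}$. Both sides of \eqref{eq:ext} are $\kappa$-Lipschitz in $w$ and vanish at $w=0$. So for every $w$ they differ by at most $2\kappa|w|\one_{\{|w|>r_k\}}\le2\kappa|w|^2/r_k$. At $w=w_k$, the left-hand side has expectation zero, again by integration by parts. Therefore
\[
|u_k-u_{k-1}|=\lambda^{-k}\,|\E\Delta_k-\lambda\E\Delta_{k-1}|\le C\varsigma^2\lambda^k/r_k .
\]
Summing these increments gives \eqref{eq:track} for $k$, provided that $c_1\le1/C$.

Let $\mu$ be the image of $\pi$ under the map that adds $(0,3\varsigma)$ to the points of $\mathsf J$ and fixes all others. Then $W_q(\mu,\pi)\le3\varsigma\,\pi(\mathsf J)^{1/q}$. For each point of $\mathsf J$, \eqref{eq:track} shows that the shift raises the expected second coordinate after $n$ iterations by at least $\lambda^N\varsigma$. Hence $W_q(\mu\,\Gibbs^n,\pi)\ge W_1(\mu\,\Gibbs^n,\pi\,\Gibbs^n)\ge\pi(\mathsf J)\lambda^N\varsigma$.
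\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:one}]
Apply Lemma~\ref{L:glue} to the indices $k\le0$, with $\eta_k=1/2$ and $t_k=(\rho/2)^k$. This yields a single smooth potential that is extremal at all steps $k\le0$, with $r_k\to\infty$ as $k\to-\infty$. Given $n$, take $2n$ consecutive steps and relabel them as $1,\dots,2n$ by an even shift. If they lie far enough in the past, \eqref{eq:radii} holds. Lemma~\ref{L:grow} with $q=1$ gives the lower bound. The last statement follows from this bound and \eqref{eq:naive}, because $\lambda<1$ is equivalent to $\kappa<3+2\sqrt2$.
\end{proof}

For $q>1$, the factor $\pi(\mathsf J)^{1/q'}$ penalizes orbits that start far out. We therefore choose the starting point as close to the centre as the construction allows.

\begin{proof}[Proof of Theorem~\ref{T:main}.b) and c)]
\textit{Ad b):} Take $V(x,y)=\frac{\kappa+1}4(x^2+y^2-2\rho xy)$, and let $\mu$ be $\pi$ translated by $(0,1)$. Then $W_q(\mu,\pi)=1$, and the second coordinate has mean $\rho^{2n}$ under $\mu\,\Gibbs^n$.

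\textit{Ad c):} Let $n\in\N$, let $N$ and $\varsigma$ be as in Lemma~\ref{L:grow}, and put $T_n=\varsigma(\lambda/\rho)^N$. With $\varepsilon$ from Lemma~\ref{L:glue}, set $\tau=(1+\varepsilon)^{-1}\vee(\rho/\lambda)^{1/2}<1$. Apply that lemma to the indices $1,\dots,N$, with
\[
\eta_k=\tfrac12\tau^{N-k},\qquad t_0=AT_n,
\]
where $A\ge1$ is a constant to be chosen. Since $\prod_{i\ge0}(1-\tau^i/2)>0$, we have $t_k\ge c\,t_0\rho^k$. Using $\lambda/\rho\ge\tau^{-2}$, we get
\[
\varepsilon\eta_kt_k\ge c_2A\,\varsigma\lambda^k\tau^{k-N},
\]
where $c_2>0$ does not depend on $A$ or $n$. As $\varsigma\lambda^k\ge1$, the radius $r_k=\varepsilon\eta_kt_k-1$ is at least half of the right-hand side once $c_2A\ge2$. The left-hand side of \eqref{eq:radii} is then at most $2/(c_2A(1-\tau))$. We fix $A$ so large that \eqref{eq:radii} holds.

Lemma~\ref{L:glue} also gives $|\nabla V(z_1)|\le Ct_0$. By the bounds on $\nabla^2V$, we have $V-\min V\le Ct_0^2$ on the unit ball around $z_1=(t_1,t_0)$. This ball lies in $\mathsf J$, and $\int e^{\min V-V}\le C$ by strong convexity. Hence $\pi(\mathsf J)\ge e^{-CT_n^2}$, and Lemma~\ref{L:grow} yields
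\[
\Gamma_q(V,n)\ge\tfrac13\lambda^{2n}\exp(-CT_n^2/q').
\]
The sequence $T_n$ tends to infinity and has bounded ratios $T_{n+1}/T_n$. Let $n$ be minimal with $T_n\ge\sqrt{q'}$. Then $T_n\asymp\sqrt{q'}$, so $\Gamma_q(V,n)\ge c(\lambda/\rho)^{2n}\rho^{2n}$. It remains to compare $(\lambda/\rho)^{2n}=T_n/\varsigma$ with $B_q$. If $\lambda>1$, then $\varsigma\asymp1$. If $\lambda=1$, then $\varsigma^2=2n+1\le C\ln(eq')$. If $\lambda<1$, then $T_n\asymp\rho^{-2n}$ and $(\lambda/\rho)^{2n}=\rho^{-2n\gamma}\asymp(q')^{\gamma/2}$. In all cases $(\lambda/\rho)^{2n}\ge cB_q$.
\end{proof}

\appendix
\section*{Appendix}

\section{Auxiliary statements for Section~\ref{S:gen}}

The first lemma follows the proof of the transport estimate by negative Sobolev norms in \citet{L}.

\begin{lemma}\label{L:lin}
Let $\xi$ have a Lebesgue density and satisfy \eqref{eq:as}. For $b\in(1,2]$ and every probability density $h$ with respect to $\xi$, we have $W_b(h\xi,\xi)\le b\sqrt{b'}\,\|h-1\|_b$.
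\end{lemma}

\begin{proof}
Denote the right-hand side by $E$. For bounded Lipschitz $f$, let $f_0=f$ and
\[
f_t(x)=\inf_y\Big\{f(y)+\frac{|x-y|^b}{b\,t^{b-1}}\Big\},\qquad t>0.
\]
This function is Lipschitz in $(t,x)$ and solves $\partial_tf_t=-|\nabla f_t|^{b'}/b'$ almost everywhere. Put $h_t=(1-t)^b+(1-(1-t)^b)h$ and $N_t=(1-t)^{b-1}\|\nabla f_t\|_{b'}$. We use $h_t\ge(1-t)^b$, \eqref{eq:as} and Young's inequality to get, for almost all $t\in(0,1)$,
\[
\frac{\mathrm d}{\mathrm dt}\int f_th_t\d\xi\le-\frac{N_t^{b'}}{b'}+b(1-t)^{b-1}\int f_t(h-1)\d\xi\le-\frac{N_t^{b'}}{b'}+N_tE\le\frac{E^b}b .
\]
Thus $\int f_1h\d\xi-\int f\d\xi\le E^b/b$, and Kantorovich duality gives the claim.
\end{proof}

\begin{lemma}\label{L:prof}
Let $\nu,\xi$ be probability measures on $\R^d$ and let $r:(0,1)\to[0,\infty)$ be measurable. Suppose that $\nu(\mathsf A^{r(v)})\ge v$ for all $v\in(0,1)$ and all closed $\mathsf A$ with $\xi(\mathsf A)\ge v$. Then $W_q(\nu,\xi)^q\le\int_0^1r(v)^q\d v$ for all $q\in[1,\infty)$.
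\end{lemma}

\begin{proof}
Let $\varphi,\psi$ be bounded and continuous with $\varphi(x)-\psi(y)\le|x-y|^q$. Let $\varphi^*$ and $\psi^*$ be their left-continuous quantile functions under $\nu$ and $\xi$, respectively. The closed set $\mathsf A=\{\psi\le\psi^*(v)\}$ satisfies $\xi(\mathsf A)\ge v$, and $\varphi\le\psi^*(v)+r(v)^q$ on $\mathsf A^{r(v)}$. Hence $\varphi^*(v)\le\psi^*(v)+r(v)^q$. Integrate over $v$ and apply Kantorovich duality.
\end{proof}

\section{Auxiliary statements for Section~\ref{S:app}}

In the next proof we compare two distributions through a third one that dominates both in convex order. This device also underlies the duality theory of \citet{BB}.

\begin{lemma}\label{L:four}
Let $V,a,b$ be as in Proposition~\ref{P:nelson}, and put $s=(1-a)/b$ and $t=(1-b)/a$. For all $z$ and $(u,v)$ in $\R^{d_1}\times\R^{d_2}$,
\[
aV\big(z+(u,tv)\big)+bV\big(z+(su,v)\big)\le V\big(z+(u,v)\big)+(a+b-1)V(z).
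\]
\end{lemma}

\begin{proof}
Put $m=a+b-1=(1-\rho^2)ab$. Let $X$ take the values $z+(u,tv)$ and $z+(su,v)$ with probabilities proportional to $a$ and $b$. Let $Y$ take the values $z+(u,v)$ and $z$ with probabilities proportional to $1$ and $m$. We have to show $\E V(X)\le\E V(Y)$.

Both variables have mean $\bar z=z+(u,v)/(a+b)$. Let $\alpha$ and $\beta$ be the standardized indicators of the first alternative for $X$ and $Y$, respectively. Then $X=\bar z+\alpha\mathbf x$ and $Y=\bar z+\beta\mathbf y$, where
\[
\mathbf y=\frac{\sqrt m}{a+b}(u,v),\qquad \mathbf x=\frac{\sqrt m}{a+b}(\omega_1u,\omega_2v),\qquad \omega_1=\sqrt{\frac{am}b},\qquad \omega_2=-\sqrt{\frac{bm}a}.
\]
As $m<b$, there is a coupling in which $\beta<0$ implies $\alpha<0$. It has correlation $\omega_1$. As $m<a$, there is also one in which $\beta<0$ implies $\alpha>0$. It has correlation $\omega_2$. Their mixtures realize every correlation in $[\omega_2,\omega_1]\subset(-1,1)$. We choose the correlation $\omega$ with $2\artanh\omega=\artanh\omega_1+\artanh\omega_2$. Since
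\[
\frac{\omega_1-\omega_2}{1-\omega_1\omega_2}=\sqrt{1-\rho^2}=\tanh\big(2\artanh\kappa^{-1/2}\big),
\]
the addition formula for $\tanh$ gives $\sqrt\kappa\,|\omega_i-\omega|=1-\omega\omega_i$ for $i=1,2$. Therefore
\begin{equation}\label{eq:bal}
\kappa\,|\mathbf x-\omega\mathbf y|^2=|\mathbf y-\omega\mathbf x|^2 .
\end{equation}

Define
\[
M:=X+\frac{\beta-\omega\alpha}{1-\omega^2}(\mathbf y-\omega\mathbf x)=Y+\frac{\alpha-\omega\beta}{1-\omega^2}(\mathbf x-\omega\mathbf y).
\]
Because $\alpha$ and $\beta$ are two-valued, $\E[\beta\,|\,\alpha]=\omega\alpha$ and $\E[\alpha\,|\,\beta]=\omega\beta$. So $\E[M\,|\,\alpha]=X$ and $\E[M\,|\,\beta]=Y$. Taylor expansion around $X$ and around $Y$ gives
\[
\E V(X)+\frac{|\mathbf y-\omega\mathbf x|^2}{2(1-\omega^2)}\le\E V(M)\le\E V(Y)+\frac{\kappa\,|\mathbf x-\omega\mathbf y|^2}{2(1-\omega^2)} .
\]
The claim follows from \eqref{eq:bal}.
\end{proof}

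The last lemma builds a worst-case function by interpolation, as is done for optimization methods by \citet{THG}. We use the following extension theorem of \citet{We}; see also \citet{ALM}. Let $\mathsf F\subseteq\R^d$ be closed, and let $U:\mathsf F\to\R$ and $g:\mathsf F\to\R^d$ satisfy
\begin{equation}\label{eq:wells}
\Big|U(z)-U(z')-\tfrac12\langle g(z)+g(z'),z-z'\rangle\Big|\le\tfrac14\Big(|z-z'|^2-|g(z)-g(z')|^2\Big),\qquad z,z'\in\mathsf F .
\end{equation}
Then $U$ extends to a differentiable function on $\R^d$ whose gradient is $1$-Lipschitz and equals $g$ on $\mathsf F$.

\begin{lemma}\label{L:glue}
Let $\varepsilon=(1-\rho)^3/200$ and let $\mathsf I$ be an interval of integers that is bounded above. Let $\eta_k\in(0,1/2]$, $k\in\mathsf I$, satisfy $\eta_{k-1}\le\eta_k\le(1+\varepsilon)\eta_{k-1}$ whenever both indices lie in $\mathsf I$. Let the positive numbers $t_k$ satisfy $t_k=\rho(1-\eta_k)t_{k-1}$ for $k\in\mathsf I$. Then there is an infinitely differentiable $V\in\mathcal V_\kappa(1,1)$ that is extremal at every step $k\in\mathsf I$ with radius $r_k=\varepsilon\eta_kt_k-1$. Moreover, $|\nabla V(z_k)|\le\kappa|z_k|$ whenever $r_k\ge0$.
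\end{lemma}

\begin{proof}
Let $S$ be the matrix that exchanges the two coordinates. Let $S_k$ be the reflection that exchanges the unit vectors $e_k$ and $\rho e_k+\sqrt{1-\rho^2}\,e_{k-1}$. On the closed ball $\mathsf B_k$ of radius $\varepsilon\eta_k|z_k|$ around $z_k$, define
\[
U(z)=Q_k(z)+\tfrac12\big\langle z-z_k,\,(S_k-(1-\eta_k)S)(z-z_k)\big\rangle,\qquad Q_k(z)=\tfrac12(1-\eta_k)\langle z,Sz\rangle .
\]
Let $g$ be the gradient of this polynomial, so that
\begin{equation}\label{eq:g}
g(z_k+w)=(1-\eta_k)Sz_k+S_kw .
\end{equation}
We check \eqref{eq:wells} on the closed set $\bigcup_k\mathsf B_k$. Within one ball both sides vanish, because $U$ is quadratic there and $S_k$ is orthogonal.

Let $j<k$, $z\in\mathsf B_j$ and $z'\in\mathsf B_k$. Put $i=k-j$, $\eta=\eta_j$, $Z=|z_j|$ and $\ell=|z-z'|$. We have $|z_k|\le\rho^iZ$ and $(1+\varepsilon)\rho\le(1+\rho)/2$. Hence both radii are at most $\varepsilon\eta Z$, and
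\[
\ell\ge\tfrac12(1-\rho)Z,\qquad (\eta_k-\eta)|z_k|\le\varepsilon\eta Z\cdot i\Big(\frac{1+\rho}2\Big)^i\le\frac{2\varepsilon\eta Z}{1-\rho}.
\]
In particular the balls are disjoint. We compare $U$ with $Q_j$ at both points. Using $|z'|\le2|z_k|$ and the choice of $\varepsilon$, we get
\begin{align*}
|g(z)-\nabla Q_j(z)|+|g(z')-\nabla Q_j(z')|&\le4\varepsilon\eta Z+2(\eta_k-\eta)|z_k|\le\frac{8\varepsilon\eta Z}{1-\rho}\le\frac{\eta\ell}8,\\
|U(z)-Q_j(z)|+|U(z')-Q_j(z')|&\le2(\varepsilon\eta Z)^2+2(\eta_k-\eta)|z_k|^2\le\frac{6\varepsilon\eta Z^2}{1-\rho}\le\frac{\eta\ell^2}8 .
\end{align*}
The left-hand side of \eqref{eq:wells} vanishes for $Q_j$, so for $U$ it is at most $3\eta\ell^2/16$. Moreover $|g(z)-g(z')|\le(1-7\eta/8)\ell$, so the right-hand side is at least $7\eta\ell^2/32$. This proves \eqref{eq:wells}.

Extend $U$ to $\R^2$ and convolve it with an even smooth probability density supported in the unit ball. The result $\tilde U$ is smooth and satisfies $-I\preceq\nabla^2\tilde U\preceq I$. Its gradient is still given by \eqref{eq:g} for $|w|\le r_k$, since $t_k\le|z_k|$. Set
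\[
V(z)=\frac{\kappa+1}2\Big(\frac{|z|^2}2-\rho\,\tilde U(z)\Big).
\]
Then $V\in\mathcal V_\kappa(1,1)$, and \eqref{eq:g} gives the bound on $\nabla V(z_k)$. For $|w|\le r_k$ it also gives
\[
\langle\nabla V(z_k+w),e_k\rangle=\frac{\kappa+1}2\Big(t_k-\rho(1-\eta_k)t_{k-1}+\big\langle w,\,(1-\rho^2)e_k-\rho\sqrt{1-\rho^2}\,e_{k-1}\big\rangle\Big).
\]
This is \eqref{eq:ext}, by the recursion for $t_k$, by \eqref{eq:rl} and by $\frac{\kappa+1}2(1-\rho^2)=1+\rho$.
\end{proof}

\end{document}
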